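# Distributionally Robust Discrete Optimization with Spectral Risk Measures: A Dichotomy for Independent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which spectral risk measures can be minimized within a constant factor over an arbitrary subset of $\{0,1\}^n$ by solving nominal problems. The costs are independent, bounded and nonnegative, and each marginal lies in a convex ambiguity set. If the risk measure passes an explicit series test, $O(\log\log n)$ nominal problems suffice, with constants depending on the measure. Otherwise, for every $\delta>0$, any constant factor requires more than $\exp(n^{1-\delta})$ nominal problems for infinitely many $n$, even with known two-point distributions. We obtain the factor 6 for the Conditional Value-at-Risk at every probability level and the factor 10 for every Wang transform. The proportional hazards transform fails the test.

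*Keywords:* robust optimization; discrete optimization; spectral risk measure; oracle complexity.

## 1. Introduction

A risk-averse model is far easier to use when it can be handed to a solver for the deterministic problem. Such a reduction serves paths, trees, matchings and general binary programs at once. Reductions have been found for a few criteria, each time by exploiting a special formula, and so the decision maker is asked to adopt whichever criterion the solver can handle. Our goal is to find out when she can keep her own. We settle this question, up to constant factors, for independent nonnegative costs and all spectral risk measures.

Bertsimas and Sim [1] reduce budgeted uncertainty to $n+1$ nominal problems, and Nikolova [2] gives an approximation scheme of the same kind for the mean-standard deviation model. Long and Qi [3], whose work is our starting point, allow general distributional information. They approximate the minimum Entropic Value-at-Risk (EVaR) to any accuracy by scanning one parameter, using the fact that logarithms of moment generating functions add over independent costs. The Conditional Value-at-Risk (CVaR) has no such formula. At tail probability $\epsilon$, the standard general guarantee is the factor $1/\epsilon$ obtained by minimizing the mean; see [4] for scenario models. Li and Deshpande [5] treat broad classes of expected utilities, but need a pseudopolynomial algorithm for the exact-cost version of the nominal problem. Perny et al. [6] optimize rank-dependent criteria over scenarios by ranking paths. On the negative side, Buchheim [7] rules out exact oracle-polynomial algorithms for robust problems with finitely many scenarios. We know of no earlier result that locates the boundary within the spectral class.

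In this paper, we attach to each spectral risk measure an index $d\in\{1,2,\ldots,\infty\}$, read off from two numerical series. When $d$ is finite, $O(\log\log n)$ nominal problems give the ratio $2^{d+1}+6$ under any product of convex ambiguity sets. When $d$ is infinite, no constant ratio can be guaranteed with $\exp(n^{1-\delta})$ nominal problems. For CVaR the ratio is 6, and neither the ratio nor the number of nominal problems depends on $\epsilon$. The boundary separates two standard criteria: the Wang transform [8] is tractable and the proportional hazards transform [9] is not. Tractability is also not monotone in conservatism, since it returns for measures close to the worst case.

Several of our tools have earlier sources. Treating the truncated part of a cost by exponential moments and the remainder by its mean goes back to Kleinberg et al. [10]. Proposition 1 is a convex variant, with an explicit constant, of the estimates for independent sums in [11, 12], and it uses the first-passage argument of Hoffmann-Jørgensen [13]. Enumerating thresholds is standard in ordered optimization [14]. The first of our two series is a discrete relative of Lorentz's test [15] for a Lorentz space to be an Orlicz space. Hiding a random set from an oracle is a familiar device [16], and Proposition 7 is in the spirit of hardness results for labeled paths [17].

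Section 2 gives the model and the main theorem. Section 3 develops the solution procedure, and Section 4 constructs the risk levels it needs. Section 5 proves the converse. Section 6 applies the test to specific risk measures. The proofs are in the Appendix.

**Notations:** Boldface letters are vectors and a tilde marks a random quantity. We write $t^+=\max\{t,0\}$, identify binary vectors with subsets of $\{1,\ldots,n\}$, and let $w(I)=\sum_{i\in I}w_i$.

## 2. Model

For a nonempty set $\mathcal X\subseteq\{0,1\}^n$, the nominal problem with cost vector $\boldsymbol c$ is $\min_{\boldsymbol x\in\mathcal X}\boldsymbol c'\boldsymbol x$.

The uncertain costs $\tilde c_1,\ldots,\tilde c_n$ are independent. The distribution $\mathbb P_i$ of $\tilde c_i$ lies in a nonempty convex set $\mathcal P_i$ of distributions on a bounded interval $[0,\bar c_i]$. We let $\mathcal P$ be the set of the resulting product distributions. Known distributions and sets given by support and moment constraints are covered. Nonnegativity and convexity are assumptions that we add to those of [3].

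**Definition 1.** *A distortion is a continuous, concave and nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. The associated spectral risk measure of a bounded random variable $\tilde z\ge0$ is*
$$\rho_{\mathbb P}(\tilde z)=\int_0^\infty g\big(\mathbb P(\tilde z>t)\big)\,dt .$$
*It has a bounded spectrum if $g(u)/u$ is bounded.*

These measures are coherent [18]; in particular they are monotone, subadditive and positively homogeneous. The ratio $g(u)/u$ is nonincreasing, so $g(u)\ge u$ and $\rho(\tilde z)\ge \mathrm E[\tilde z]$. We omit $\mathbb P$ when it is clear.

For $\epsilon\in(0,1)$, the distortion $\min\{1,u/\epsilon\}$ gives CVaR. By [19, 20], for all $\alpha>0$,
$$\mathrm{CVaR}_{1-\epsilon}(\tilde z)=\min_t\Big\{t+\frac1\epsilon \mathrm E(\tilde z-t)^+\Big\}\le\alpha\ln \mathrm E\,e^{\tilde z/\alpha}-\alpha\ln\epsilon, \tag{1}$$
and the minimum is attained at $\mathrm{VaR}_{1-\epsilon}(\tilde z)=\inf\{t:\mathbb P(\tilde z>t)\le\epsilon\}$. The infimum of the right side over $\alpha$ is EVaR, which is not itself spectral.

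For a fixed distortion $g$, we study
$$Z^*=\min_{\boldsymbol x\in\mathcal X}R(\boldsymbol x),\qquad R(\boldsymbol x)=\sup_{\mathbb P\in\mathcal P}\rho_{\mathbb P}(\tilde{\boldsymbol c}'\boldsymbol x). \tag{2}$$

A *procedure* knows $g$ and the sets $\mathcal P_i$. It learns about $\mathcal X$ only by submitting vectors $\boldsymbol c\in\mathbb R^n$ and receiving optimal nominal solutions, with ties broken arbitrarily. It may be adaptive and randomized, and we count only its nominal problems. It has *ratio* $A\ge1$ if on every instance, with probability at least $1/2$, it returns some $\boldsymbol x\in\mathcal X$ with $R(\boldsymbol x)\le AZ^*$.

**Definition 2.** *If the spectrum is bounded, let $d(g)=1$. Otherwise, for $j=1,2,\ldots$, define $u_j$, $v_j$ and $\ell_j$ by*
$$u_j=\max\{u\in(0,1]:g(u)=2^ju\},\qquad g(v_j)=2^{-j},\qquad \ell_j=\ln(1/v_j).$$
*The index $d(g)$ is the least integer $d\ge1$ such that*
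$$\text{(I)}\quad\sum_{j\ge1}\frac{u_{j+d}}{u_j}<\infty\qquad\text{or}\qquad\text{(II)}\quad\sum_{j\ge1}\frac{\ell_j}{\ell_{j+d}}<\infty .$$
*If there is no such integer, $d(g)=\infty$.*

The index depends only on the behavior of $g$ near zero. Condition (I) says that $g$ is almost linear there, and condition (II) says that it tends to zero extremely slowly. We will use the bounds $u_j\le 2^{-j}$, $v_j\le2^{-j}$ and $u_{j+1}\le u_j/2$, which follow from $u\le g(u)\le1$ and the monotonicity of $g$.

**Theorem 1.** *Let $g$ be a distortion with index $d$.*

*(i) If $d<\infty$, a deterministic procedure for Problem (2) has ratio $2^{d+1}+6$ and solves $O(\log\log n)$ nominal problems, all with nonnegative costs. The implied constant depends only on $g$. For a bounded spectrum the ratio is 6.*

*(ii) Let $\delta\in(0,1)$. Suppose that a procedure has ratio $A$ on instances with known two-point distributions, and solves at most $\exp(n^{1-\delta})$ nominal problems for all large $n$. Then*
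$$d\le\lfloor2/\delta\rfloor\,(9+\log_2A).$$

**Remark 1** A constant ratio is therefore attainable with polynomially many nominal problems if and only if $d<\infty$. Taking $\delta=3/4$ shows that the best such ratio lies between $2^{d/2-9}$ and $2^{d+1}+6$.

## 3. Solution procedure

We begin with CVaR. The entropic cost $\alpha\ln \mathrm E\,e^{\tilde c/\alpha}$ of [3] overstates rare and large outcomes, so we charge these linearly. For a cost $\tilde c$ with distribution $\mathbb Q$, define
$$C^\epsilon_{\mathbb Q}(\alpha)=\inf_{s\ge0}\Big\{\alpha\ln \mathrm E_{\mathbb Q}\exp\Big(\frac{\min\{\tilde c,s\}}{\alpha}\Big)+\frac1\epsilon \mathrm E_{\mathbb Q}(\tilde c-s)^+\Big\}.$$

**Proposition 1.** *Let $\epsilon\in(0,1)$. The function $C^\epsilon_{\mathbb Q}(\alpha)$ is nonnegative, convex and nonincreasing in $\alpha>0$, and concave in $\mathbb Q$. For every product distribution and every $\boldsymbol x\in\{0,1\}^n$,*
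$$\mathrm{CVaR}_{1-\epsilon}(\tilde{\boldsymbol c}'\boldsymbol x)\le\inf_{\alpha>0}\Big\{\sum_{i=1}^nC^\epsilon_{\mathbb P_i}(\alpha)x_i-\alpha\ln\epsilon\Big\}\le5.2\,\mathrm{CVaR}_{1-\epsilon}(\tilde{\boldsymbol c}'\boldsymbol x). \tag{3}$$
*As $\epsilon\to0$, the constant $5.2$ can be replaced by $3+o(1)$.*

A spectral measure mixes CVaRs at possibly infinitely many levels, and each level calls for its own $\alpha$. We can search over finitely many of them. The remaining levels must be handled by a cost that depends only on an estimate $\tau$ of $Z^*$. From now on, $\beta=1/20$.

**Definition 3.** *A decomposition of $g$ with tail constant $\kappa\ge0$ consists of levels $\epsilon_1,\ldots,\epsilon_m\in(0,1)$, weights $\lambda_1,\ldots,\lambda_m>0$ and a tail cost $T_{\mathbb Q}(\tau)\ge0$. For each $\tau>0$, the tail cost is concave in $\mathbb Q$ and bounded over the distributions on any bounded interval. For every $n$, every product distribution, every $\tau>0$ and every $\tilde z=\tilde{\boldsymbol c}'\boldsymbol x$ with $\boldsymbol x$ binary, we require*

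*(a) $\sum_k\lambda_k\mathrm{CVaR}_{1-\epsilon_k}(\tilde z)\le(1+\beta)\rho(\tilde z)$;*

*(b) $\rho(\tilde z)\le\sum_k\lambda_k\mathrm{CVaR}_{1-\epsilon_k}(\tilde z)+\sum_iT_{\mathbb P_i}(\tau)x_i+\beta\tau$;*

*(c) if $\rho(\tilde z)\le\tau$, then $\sum_iT_{\mathbb P_i}(\tau)x_i\le(\kappa+\beta)\tau$.*

Given a decomposition, let $L_k=\ln(1/\epsilon_k)$ and define
$$w_i(\boldsymbol\alpha,\tau)=\sup_{\mathbb Q\in\mathcal P_i}\Big\{\sum_{k=1}^m\lambda_kC^{\epsilon_k}_{\mathbb Q}(\alpha_k)+T_{\mathbb Q}(\tau)\Big\},$$
$$F(\boldsymbol x,\boldsymbol\alpha,\tau)=\sum_{i=1}^nw_i(\boldsymbol\alpha,\tau)x_i+\sum_{k=1}^m\lambda_kL_k\alpha_k+\beta\tau .$$
Each $w_i$ is the value of a concave maximization over a single marginal.

Let $\mathcal A(\tau)$ be the set of vectors $\boldsymbol\alpha$ for which the numbers $\lambda_kL_k\alpha_k$ are positive integer multiples of $\beta\tau/m$ with sum at most $7\tau$. Then
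$$U(\tau)=\min_{\boldsymbol\alpha\in\mathcal A(\tau)}\ \min_{\boldsymbol x\in\mathcal X}F(\boldsymbol x,\boldsymbol\alpha,\tau)$$
can be computed from at most $(140m)^m$ nominal problems. It remains to find $\tau$.

**Algorithm for the Scale**

**Initialization:** Solve the nominal problem with costs $r_i=\sup_{\mathbb Q\in\mathcal P_i}\rho_{\mathbb Q}(\tilde c_i)$, and let $V$ be its value. If $V=0$, return its solution. Otherwise set $\omega=(\kappa+6)/(\kappa+5.8)$, $\tau_l=V\omega^{-l}$, $a=0$ and $b=\lceil\log_\omega n\rceil+1$.

**while** $b>a+1$

1. Let $l=\lfloor(a+b)/2\rfloor$.
2. If $U(\tau_l)\le(\kappa+5.8)\tau_l$, set $a=l$. Otherwise set $b=l$.

**Output:** a solution $\boldsymbol x$ attaining $U(\tau_a)$.

**Proposition 2.** *Given a decomposition with tail constant $\kappa$, the algorithm returns $\boldsymbol x\in\mathcal X$ with $R(\boldsymbol x)\le(\kappa+6)Z^*$. It solves $O(\log\log n)$ nominal problems, where the implied constant depends only on $m$ and $\kappa$.*

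CVaR has the decomposition $m=1$, $\epsilon_1=\epsilon$, $\lambda_1=1$, $T=0$ and $\kappa=0$. This gives the following result.

**Corollary 1.** *For every $\epsilon\in(0,1)$, Problem (2) with $\rho=\mathrm{CVaR}_{1-\epsilon}$ can be solved within the factor 6 by $O(\log\log n)$ nominal problems. The implied constant is absolute.*

**Remark 2** If the solver is only $\eta$-approximate, we multiply the threshold in Step 2 by $\eta$ and replace $n$ by $\eta n$ in the initialization. The same proof gives the ratio $\eta(\kappa+6)$. We also note that the grid $\mathcal A(\tau)$ can be very large for a general $g$, although its size does not depend on the instance.

## 4. Guidelines for selecting risk levels

We now construct a decomposition whenever $d=d(g)$ is finite. Given a cutoff $u^\circ\in(0,1)$, choose points
$$u^\circ=\epsilon_1<\cdots<\epsilon_m<\epsilon_{m+1}=1,\qquad \epsilon_{k+1}\le(1+\beta)\epsilon_k .$$
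Let $\hat g$ interpolate $g$ linearly at $0,\epsilon_1,\ldots,\epsilon_m$ and be constant on $[\epsilon_m,1]$. Since $\hat g$ is concave and nondecreasing,
$$(1+\beta)\hat g(u)=\sum_{k=1}^m\lambda_k\min\{1,u/\epsilon_k\}$$
for some $\lambda_k\ge0$. We discard the levels with zero weight. The cutoff and the tail cost are chosen as follows.

**Bounded spectrum.** Take $u^\circ$ with $\sup_u g(u)/u\le(1+\beta)g(u^\circ)/u^\circ$, and let $T=0$.

**Condition (I).** Let $b_j=g(u_{j-d})$. Choose $J>d$ with $\sum_{j\ge J}2^j(u_j/b_j+b_j)\le\beta$, and take
$$u^\circ=u_J,\qquad T_{\mathbb Q}(\tau)=\mathrm E_{\mathbb Q}\Big[\beta\tilde c+\sum_{j\ge J}2^j\Big(\tilde c-\frac{\tau}{b_j}\Big)^+\Big].$$

**Condition (II).** Let $a_j=2^{j+2d+2}/\ell_{j+d}$. Choose $J\ge3$ such that $\sum_{j>J}2^{-j}a_j\ell_j\le\beta$ and $\ell_{j+d}\ge2^d\ell_j$ for all $j>J$. Take
$$u^\circ=v_J,\qquad T_{\mathbb Q}(\tau)=\sum_{j>J}2^{-j}a_j\tau\ln \mathrm E_{\mathbb Q}\exp\Big(\frac{\tilde c}{a_j\tau}\Big).$$

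**Proposition 3.** *These choices are possible and give a decomposition of $g$. Its tail constant is $0$ for a bounded spectrum and $2^{d+1}$ under (I) or (II).*

Propositions 2 and 3 prove Theorem 1(i). The two conditions reflect different mechanisms. Under (I), the far tail is driven by one large cost, and an expected disutility captures it. Under (II), many costs may be large together, and a mixture of entropic costs captures it.

## 5. Lower bounds

We next show that there is no third mechanism. The obstacle is diversification that takes place separately at many levels of probability. Let $\mathrm{Bin}(M,p)$ denote a binomial random variable.

**Definition 4.** *For an integer $M\ge1$ and a real $B\ge1$, a probability $p\in(0,1)$ is an $(M,B)$-pooling point if*
$$\rho\big(\mathrm{Bin}(M,p)\big)\le Mg(p)/B .$$
*A set of probabilities is separated if their values under $g$ differ pairwise by a factor of at least 2.*

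At a pooling point, the risk of $M$ independent losses is at most $1/B$ times the sum of their risks. When there are many such points, a procedure has to guess at which of them a good solution pools its losses.

**Proposition 4.** *Let $B>16A$, and suppose that there are $Mr$ separated $(M,B)$-pooling points for a positive integer $r$. Then every procedure with ratio $A$ needs at least $\frac12e^{r/2}-1$ nominal problems on some instance with $n=M^2r$ and known two-point distributions.*

The next result closes the gap between the two bounds. A shortage of pooling points forces one of the two conditions in Definition 2.

**Proposition 5.** *Let $B\ge1$ and $q\ge1$. Suppose that there is a constant $C$ such that, for all $M$, every separated set of $(M,B)$-pooling points has at most $CM^q$ elements. Then*
$$d(g)\le(\lfloor q\rfloor+1)\lceil\log_2(8B)\rceil .$$

Propositions 4 and 5 yield Theorem 1(ii).

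## 6. Examples

Table 1 applies the test to several distortions. In the last three rows, the formula only has to hold near zero.

| Risk measure | $g(u)$ | $d(g)$ | Ratio |
|---|---|---|---|
| CVaR | $\min\{1,u/\epsilon\}$ | 1 | 6 |
| Dual power, $k\ge1$ | $1-(1-u)^k$ | 1 | 6 |
| Wang transform, $\theta>0$ | $\Phi(\Phi^{-1}(u)+\theta)$ | 1 | 10 |
| Proportional hazards, $0<\gamma<1$ | $u^\gamma$ | $\infty$ | no constant |
| Borderline, $\theta>0$ | $u\exp\big(\theta\ln\frac1u/\ln\ln\frac1u\big)$ | $\theta/\ln2+O(1)$ | $O(e^\theta)$ |
| Logarithmic | $1/\ln\frac1u$ | $\infty$ | no constant |
| Doubly logarithmic | $1/\ln\ln\frac1u$ | 1 | 10 |

Table 1: Ratios attainable with polynomially many nominal problems. Here $\Phi$ is the standard normal distribution function.

For the Wang transform, put $u=\Phi(-y)$. Then $g(u)/u=\exp(\theta y-\theta^2/2+o(1))$ as $y\to\infty$, so $u_j=\Phi(-y_j)$ with $y_j=j\ln2/\theta+\theta/2+o(1)$. Hence $u_{j+1}/u_j\le\exp(-(y_{j+1}^2-y_j^2)/2)$ decays geometrically.

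In the proportional hazards and logarithmic rows, the terms of both series have positive limits for every $d$. In the borderline row, $u_{j+d}/u_j=j^{-d\ln2/\theta+o(1)}$ and $\ell_j/\ell_{j+d}\to1$, so every finite index occurs. In the last row, $\ell_j=\exp(2^j)$.

Two further results put the theorem in perspective. First, the constant for CVaR cannot be brought down to 1, in contrast with EVaR.

**Proposition 6.** *Let $A<8/7$. For every sufficiently small $\epsilon$, a procedure with ratio $A$ for $\mathrm{CVaR}_{1-\epsilon}$ needs $e^{\Omega(n)}$ nominal problems for infinitely many $n$, even with known distributions.*

Second, the proportional hazards transform remains hard when $\mathcal X$ is given explicitly.

**Proposition 7.** *Fix a rational $\gamma\in(0,1)$ and let $g(u)=u^\gamma$. Problem (2) is NP-hard to approximate within any constant factor, even for shortest paths in series-parallel graphs with known two-point arc distributions.*

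We leave open the best constant for CVaR that is valid at all levels, which lies between $8/7$ and $6$, and the classification of coherent measures that are not spectral.

## Reference

[1] D. Bertsimas, M. Sim, Robust discrete optimization and network flows, Mathematical Programming 98 (2003) 49–71.

[2] E. Nikolova, Approximation algorithms for reliable stochastic combinatorial optimization, in: APPROX-RANDOM, 2010, 338–351.

[3] D. Z. Long, J. Qi, Distributionally robust discrete optimization with Entropic Value-at-Risk, Operations Research Letters 42 (2014) 532–538.

[4] M. Jackiewicz, A. Kasperski, P. Zieliński, Wasserstein robust combinatorial optimization problems, arXiv:2312.12769, 2023.

[5] J. Li, A. Deshpande, Maximizing expected utility for stochastic combinatorial optimization problems, Mathematics of Operations Research 44 (2019) 354–375.

[6] P. Perny, O. Spanjaard, L.-X. Storme, State space search for risk-averse agents, in: IJCAI, 2007.

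[7] C. Buchheim, A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization, Discrete Applied Mathematics 285 (2020) 591–593.

[8] S. Wang, A class of distortion operators for pricing financial and insurance risks, Journal of Risk and Insurance 67 (2000) 15–36.

[9] S. Wang, Insurance pricing and increased limits ratemaking by proportional hazards transforms, Insurance: Mathematics and Economics 17 (1995) 43–54.

[10] J. Kleinberg, Y. Rabani, É. Tardos, Allocating bandwidth for bursty connections, SIAM Journal on Computing 30 (2000) 191–217.

[11] R. Latała, Estimation of moments of sums of independent real random variables, Annals of Probability 25 (1997) 1502–1513.

[12] P. Hitczenko, S. Montgomery-Smith, Measuring the magnitude of sums of independent random variables, Annals of Probability 29 (2001) 447–466.

[13] J. Hoffmann-Jørgensen, Sums of independent Banach space valued random variables, Studia Mathematica 52 (1974) 159–186.

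[14] D. Chakrabarty, C. Swamy, Approximation algorithms for minimum norm and ordered optimization problems, in: STOC, 2019.

[15] G. G. Lorentz, Relations between function spaces, Proceedings of the American Mathematical Society 12 (1961) 127–132.

[16] Z. Svitkina, L. Fleischer, Submodular approximation: Sampling-based algorithms and lower bounds, SIAM Journal on Computing 40 (2011) 1715–1737.

[17] R. Hassin, J. Monnot, D. Segev, Approximation algorithms and hardness results for labeled connectivity problems, Journal of Combinatorial Optimization 14 (2007) 437–453.

[18] C. Acerbi, Spectral measures of risk: A coherent representation of subjective risk aversion, Journal of Banking & Finance 26 (2002) 1505–1518.

[19] R. T. Rockafellar, S. Uryasev, Conditional value-at-risk for general loss distributions, Journal of Banking & Finance 26 (2002) 1443–1471.

[20] A. Ahmadi-Javid, Entropic Value-at-Risk: A new coherent risk measure, Journal of Optimization Theory and Applications 155 (2012) 1105–1123.

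[21] K. Fan, Minimax theorems, Proceedings of the National Academy of Sciences 39 (1953) 42–47.

[22] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[23] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, Journal of the ACM 45 (1998) 501–555.

[24] R. Raz, A parallel repetition theorem, SIAM Journal on Computing 27 (1998) 763–803.

## Appendix

In the proofs of Propositions 1 and 3, sums over $i$ range over the indices with $x_i=1$. We write $\tilde z=\sum_i\tilde c_i$ and $S(t)=\mathbb P(\tilde z>t)$. Since the costs are nonnegative,
$$\sum_i(\tilde c_i-t)^+\le(\tilde z-t)^+\qquad\text{for all }t\ge0. \tag{4}$$

### Proof of Proposition 1

For fixed $s$, the expression defining $C^\epsilon_{\mathbb Q}(\alpha)$ is nonnegative, concave in $\mathbb Q$ and, by Jensen's inequality, nonincreasing in $\alpha$. The infimum inherits these properties.

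For convexity in $\alpha$, consider
$$\alpha\ln \mathrm E\,e^{\tilde y/\alpha}+\mathrm E[\tilde c-\tilde y]/\epsilon$$
over all random variables $0\le\tilde y\le\tilde c$. This expression is jointly convex in $(\tilde y,\alpha)$, so its infimum over $\tilde y$ is convex in $\alpha$. It suffices to show that this infimum equals $C^\epsilon_{\mathbb Q}(\alpha)$.

Given $\tilde y$, choose $s$ so that $\tilde y_0=\min\{\tilde c,s\}$ has the same mean as $\tilde y$. Let $\psi(t)=e^{t/\alpha}$. Whenever $\tilde y_0<s$ we have $\tilde y\le\tilde y_0$. Therefore
$$\psi(\tilde y)-\psi(\tilde y_0)\ge\psi'(\tilde y_0)(\tilde y-\tilde y_0)\ge\psi'(s)(\tilde y-\tilde y_0).$$
Taking expectations shows that $\tilde y_0$ is at least as good as $\tilde y$, as required.

For the first inequality in (3), take any $s_i\ge0$ and let $\tilde y=\sum_i\min\{\tilde c_i,s_i\}$. Subadditivity and (1) give
$$\mathrm{CVaR}_{1-\epsilon}(\tilde z)\le\alpha\ln \mathrm E\,e^{\tilde y/\alpha}-\alpha\ln\epsilon+\mathrm E[\tilde z-\tilde y]/\epsilon .$$
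The right side splits over $i$ by independence, and we minimize over each $s_i$.

For the second inequality, let $t=\mathrm{VaR}_{1-\epsilon}(\tilde z)$ and $q=\mathrm{CVaR}_{1-\epsilon}(\tilde z)\ge t$. Taking $s=0$ and $\alpha\downarrow0$ bounds the middle term of (3) by $\mathrm E[\tilde z]/\epsilon$. This is at most $5q$ if $\epsilon\ge1/5$, and it equals $q$ if $t=0$.

In the remaining case, take every $s_i=t$. By (1) and (4), the linear terms total at most $q-t$. Also $\mathbb P(\tilde y>t)\le\epsilon$.

Fix $a\ge0$. When a partial sum of $\tilde y$ first exceeds $a$, it is at most $a+t$. For $\tilde y$ to exceed $a+2t$, the later terms must then total more than $t$. These terms are independent of the earlier ones and total at most $\tilde y$. Conditioning on the first-passage index gives
$$\mathbb P(\tilde y>a+2t)\le\epsilon\,\mathbb P(\tilde y>a).$$
Hence $\mathbb P(\tilde y>(2k-1)t)\le\epsilon^k$ for all integers $k\ge1$. So $\tilde y$ is stochastically dominated by $t(1+2\tilde N)$, where $\tilde N\in\{0,1,\ldots\}$ satisfies $\mathbb P(\tilde N\ge k)=\epsilon^k$.

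Let $L=\ln(1/\epsilon)$, $\theta\in(0,1)$ and $\alpha=2t/(\theta L)$. Then $\mathrm E\,e^{2t\tilde N/\alpha}=(1-\epsilon)/(1-\epsilon^{1-\theta})$. The middle term of (3) is therefore at most
$$q+\frac{2t}{\theta}\Big(1+\frac1L\ln\frac{1-\epsilon}{1-\epsilon^{1-\theta}}\Big).$$
For $\theta=3/4$, the argument of the logarithm is $1+\epsilon^{1/4}+\epsilon^{1/2}+\epsilon^{3/4}$. The bracket thus increases in $\epsilon$, and at $\epsilon=1/5$ it is below $1.55$. The bound is at most $(1+\frac83\cdot1.55)q<5.2q$. Letting $\epsilon\to0$ and then $\theta\to1$ proves the last claim. □

### Proof of Proposition 2

Property (b) and the first inequality in (3) give
$$R(\boldsymbol x)\le F(\boldsymbol x,\boldsymbol\alpha,\tau)\qquad\text{for all }\boldsymbol x,\boldsymbol\alpha,\tau. \tag{5}$$
We claim that
$$\tau\ge Z^*\quad\Longrightarrow\quad U(\tau)\le(\kappa+5.8)\tau. \tag{6}$$

Fix an optimal $\boldsymbol x^*$. Let $G(\boldsymbol\alpha,\mathbb P)$ be $F(\boldsymbol x^*,\boldsymbol\alpha,\tau)$ with each supremum replaced by the value at $\mathbb P_i$. The marginals vary independently, so $\sup_{\mathbb P}G(\boldsymbol\alpha,\mathbb P)=F(\boldsymbol x^*,\boldsymbol\alpha,\tau)$. Define the compact convex set
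$$\mathcal K=\Big\{\boldsymbol\alpha:\ \lambda_kL_k\alpha_k\ge\beta\tau/m\text{ for all }k,\ \ \sum_k\lambda_kL_k\alpha_k\le6\tau\Big\}.$$

For each $\mathbb P\in\mathcal P$, (3) and (a) provide an $\boldsymbol\alpha$ with
$$\sum_k\lambda_k\Big(\sum_iC^{\epsilon_k}_{\mathbb P_i}(\alpha_k)x^*_i+L_k\alpha_k\Big)\le5.2(1+\beta)\tau+\beta\tau=5.51\tau .$$
All terms are nonnegative. Raising each $\lambda_kL_k\alpha_k$ by $\beta\tau/m$ therefore moves $\boldsymbol\alpha$ into $\mathcal K$, and by monotonicity it adds at most $\beta\tau$. With (c), we obtain
$$\min_{\boldsymbol\alpha\in\mathcal K}G(\boldsymbol\alpha,\mathbb P)\le(\kappa+5.51+3\beta)\tau=(\kappa+5.66)\tau .$$

The function $G$ is continuous and convex in $\boldsymbol\alpha$ on the compact convex set $\mathcal K$. It is concave in $(\mathbb P_1,\ldots,\mathbb P_n)$ on the convex set $\mathcal P_1\times\cdots\times\mathcal P_n$. Under these conditions, Fan's theorem [21] states that $\min_{\boldsymbol\alpha}\sup_{\mathbb P}G=\sup_{\mathbb P}\min_{\boldsymbol\alpha}G$. So one $\boldsymbol\alpha\in\mathcal K$ meets the bound for all $\mathbb P$. Rounding it up into $\mathcal A(\tau)$ adds at most $\beta\tau$, which proves (6).

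Monotonicity and subadditivity give $\max_ir_ix_i\le R(\boldsymbol x)\le\sum_ir_ix_i$. Hence $V/n\le Z^*\le V$, and the initial solution is optimal if $V=0$.

If $V>0$, (6) shows that $U(\tau_a)\le(\kappa+5.8)\tau_a$ and $\tau_b<Z^*$ hold initially and after every iteration. At termination $\tau_a=\omega\tau_b$, so (5) gives
$$R(\boldsymbol x)\le(\kappa+5.8)\,\omega Z^*=(\kappa+6)Z^* .$$
The bisection takes $O(\log\log_\omega n)$ steps. □

### Proof of Proposition 3

Concavity gives $\hat g\le g$, which proves (a). For $u\in[\epsilon_k,\epsilon_{k+1}]$ we have $g(u)\le(1+\beta)g(\epsilon_k)\le(1+\beta)\hat g(u)$. Thus $g\le(1+\beta)\hat g$ on $[u^\circ,1]$. For a bounded spectrum this also holds on $[0,u^\circ]$, and (b) and (c) follow with $T=0$.

*Condition (I).* Since $b_j=2^{j-d}u_{j-d}$,
$$2^j(u_j/b_j+b_j)=2^d\,\frac{u_j}{u_{j-d}}+2^d\,4^{j-d}u_{j-d}.$$
The first term is summable by (I). The second is summable by the ratio test along residue classes modulo $d$, because $u_{j+d}/u_j\to0$. So $J$ exists. As $b_j\to0$, only finitely many terms of $T$ are nonzero on a bounded interval. Moreover, $T$ is linear in $\mathbb Q$.

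For $u\in(u_{k+1},u_k]$ with $k\ge J$, we have $\hat g(u)=2^Ju$ and $g(u)\le2^{k+1}u=2^Ju+\sum_{j=J}^k2^ju$. Therefore, on all of $[0,1]$,
$$g(u)\le(1+\beta)\hat g(u)+\sum_{j\ge J}2^j\min\{u,u_j\}. \tag{7}$$

Let $\mu=\mathrm E[\tilde z]$, $t>0$ and $\tilde y_i=\min\{\tilde c_i,t\}$. Bonferroni's inequality gives
$$0\le\prod_i\Big(1-\frac{\tilde y_i}t\Big)\le1-\frac1t\sum_i\tilde y_i+\frac1{t^2}\sum_{i<l}\tilde y_i\tilde y_l .$$
So $(\sum_i\tilde y_i-t)^+\le\sum_{i<l}\tilde y_i\tilde y_l/t$, and by independence the right side has mean at most $\mu^2/(2t)$. It follows that
$$\int_0^\infty\min\{S(s),u_j\}\,ds\le u_jt+\mathrm E(\tilde z-t)^+\le u_jt+\frac{\mu^2}{2t}+\sum_i\mathrm E(\tilde c_i-t)^+ .$$
With $t=(\tau+\mu)/b_j$, the right side is at most
$$(u_j/b_j+b_j)(\tau+\mu)+\sum_i\mathrm E(\tilde c_i-\tau/b_j)^+ .$$
Multiplying by $2^j$, summing over $j\ge J$ and using (7) proves (b).

For (c), suppose that $\rho(\tilde z)\le\tau$. Then $\mu\le\tau$, and $s\,g(S(s))\le\tau$ for all $s>0$. If $s>\tau/b_j$, we get $g(S(s))<g(u_{j-d})$. Hence $S(s)<u_{j-d}$, and so $2^jS(s)\le2^dg(S(s))$. A finite sum of distinct powers of two is at most twice its largest term. Using (4), we conclude that
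$$\sum_iT_{\mathbb P_i}(\tau)\le\beta\mu+\int_0^\infty\sum_{j\ge J:\ s>\tau/b_j}2^jS(s)\,ds\le\beta\tau+2^{d+1}\rho(\tilde z).$$

*Condition (II).* We have $2^{-j}a_j\ell_j=2^{2d+2}\ell_j/\ell_{j+d}$, so $J$ exists. The tail cost is nonnegative, concave in $\mathbb Q$, and at most the upper end of the support.

For $u\in(v_{k+1},v_k]$ with $k\ge J$, we have $g(u)\le2^{-k}=\sum_{j>k}2^{-j}$. Therefore, on all of $[0,1]$,
$$g(u)\le(1+\beta)\hat g(u)+\sum_{j>J}2^{-j}\min\{1,u/v_j\}.$$
Applying (1) with $\epsilon=v_j$ and $\alpha=a_j\tau$, and then independence, proves (b).

For (c), suppose that $\rho(\tilde z)\le\tau$ and let $t_k=\mathrm{VaR}_{1-v_k}(\tilde z)$. If $s<t_k$, then $g(S(s))\ge2^{-k}$. Hence
$$t_k\le2^k\tau,\qquad\sum_k2^{-k}t_k=\int_0^\infty\sum_{k:\ s<t_k}2^{-k}\,ds\le2\tau. \tag{8}$$

Fix $j>J$ and let $\alpha=a_j\tau$. For $k\ge j+d$, the growth condition on the $\ell_j$ gives $\ell_k\ge2^{k-j-2d}\ell_{j+d}$. Thus $t_{k+1}/\alpha\le2^{k+1}/a_j\le\ell_k/2$. Since $S(t_k)\le v_k$ and $v_k\to0$,
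$$\mathrm E\,e^{\tilde z/\alpha}\le e^{t_{j+d}/\alpha}+\sum_{k\ge j+d}v_ke^{t_{k+1}/\alpha}\le e^{t_{j+d}/\alpha}+\sum_{k\ge5}\sqrt{v_k}\le2e^{t_{j+d}/\alpha},$$
where the last step uses $v_k\le2^{-k}$. By independence, (8) and $\ln2\le\ell_j$,
$$\sum_iT_{\mathbb P_i}(\tau)\le\sum_{j>J}2^{-j}\big(t_{j+d}+a_j\tau\ln2\big)\le(2^{d+1}+\beta)\tau .\qquad\square$$

### Proof of Proposition 4

We use Hoeffding's inequality [22] in the following form. If $\tilde\xi$ counts the marked elements in a uniformly random $k$-subset of a finite set, then $\mathrm{Prob}(\tilde\xi\le \mathrm E\tilde\xi-t)\le e^{-2t^2/k}$ for $t\ge0$. We also need a lemma.

**Lemma 1.** *Let $\mathcal D$ be a nonempty family of subsets that is closed under taking supersets. Let $H$ be a random subset such that, for every $\boldsymbol w\ge\boldsymbol 0$,*
$$\mathrm{Prob}\Big(w(H)<\min_{I\in\mathcal D}w(I)\Big)\le\pi .$$
*Put $\mathcal X_H=\mathcal D\cup\{I:I\supseteq H\}$. Under a suitable tie-breaking rule, a procedure that solves at most $Q$ nominal problems returns a member of $\mathcal X_H\setminus\mathcal D$ with probability at most $(Q+1)\pi$.*

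*Proof.* For each $\boldsymbol c$, fix a minimizer over $\mathcal D$, and let the solver return it whenever it is optimal over $\mathcal X_H$. Over a family closed under supersets, the minimum of $\boldsymbol c$ equals the minimum of $\boldsymbol c^+$ plus the sum of the negative entries of $\boldsymbol c$. So, for fixed $\boldsymbol c$, this minimizer is returned with probability at least $1-\pi$.

Fix the random choices of the procedure and run it on $\mathcal D$. Its queries and its output $I_0$ do not depend on $H$. With probability at least $1-Q\pi$, the run on $\mathcal X_H$ is identical.

If $I_0\notin\mathcal D$, let $\boldsymbol w$ be the indicator of the complement of $I_0$. Every member of $\mathcal D$ has weight at least 1, while $I_0\in\mathcal X_H$ forces $w(H)=0$. This has probability at most $\pi$. □

Now let $K=Mr$, and let $p_1,\ldots,p_K$ be the pooling points. Since $\rho(\mathrm{Bin}(M,p))\ge g(p)$, we have $M\ge B>16$. Form $K$ groups of $M$ items. An item of group $j$ costs $s_j=1/g(p_j)$ with probability $p_j$, and zero otherwise. Let $\mathcal D$ consist of the sets that meet at least $K/2$ groups. Let $H$ be the union of $4r$ distinct groups chosen uniformly at random.

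If a set meets group $j$, its cost exceeds any $t<s_j$ with probability at least $p_j$. The intervals $[s_j/2,s_j)$ are disjoint by separation. Each group that is met therefore contributes at least $1/2$ to the risk, and every member of $\mathcal D$ has risk at least $K/4$.

By subadditivity, $R(H)\le4rM/B=4K/B$. As $B>16A$, no member of $\mathcal D$ is within the factor $A$ of the optimum over $\mathcal X_H$.

Given $\boldsymbol w\ge\boldsymbol 0$, take the smallest weight in each group, and let $\theta$ be the $\lceil K/2\rceil$-th smallest of these numbers. Then $\min_{I\in\mathcal D}w(I)\le K\theta$. At least $K/2$ groups have all weights at least $\theta$, and if $H$ contains $r$ of them, then $w(H)\ge K\theta$. The expected number of such groups in $H$ is at least $2r$. By Hoeffding's inequality, Lemma 1 applies with $\pi=e^{-r/2}$. Hence $(Q+1)e^{-r/2}\ge1/2$. □

### Proof of Proposition 5

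We may assume that the spectrum is unbounded. Let $\Delta=\lceil\log_2(8B)\rceil$. Implied constants may depend on $g$, $B$, $C$ and $q$.

We have $\mathbb P(\mathrm{Bin}(M,p)\ge l)\le(Mp)^l$. If $p\le M^{-2}$, then $Mp\le\sqrt p$, and for every integer $k\ge1$,
$$\rho\big(\mathrm{Bin}(M,p)\big)\le\sum_{l=1}^Mg\big((Mp)^l\big)\le2k\,g(Mp)+Mg(p^k).$$
Consequently, $p\le M^{-2}$ is an $(M,B)$-pooling point whenever, for some $k$,
$$g(Mp)\le\frac{M}{4kB}\,g(p)\qquad\text{and}\qquad g(p^k)\le\frac{g(p)}{2B}. \tag{9}$$

Call $p$ *flat* if $g(p^2)>g(p)/(2B)$. Let $M_0=\lceil32B^2\rceil$. The $(M_0,B)$-pooling points cannot accumulate at zero, since they would then contain an infinite separated set. Choose $p_0\in(0,M_0^{-2}]$ such that $(0,p_0]$ contains none of them. By (9) with $k=2$,
$$\text{every }p\le p_0\text{ is flat or satisfies }g(M_0p)>4B\,g(p). \tag{10}$$

*Case 1: no $p\le p_0$ is flat.* Let $r_j=u_{j+\Delta}/u_j$ and fix $M$. Suppose that $r_j\ge1/M$ and that $p=u_{j+\Delta}$ is at most $\min\{p_0,M^{-2}\}$. Then $u_j\le Mp\le1$, so
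$$g(Mp)\le2^jMp=2^{-\Delta}Mg(p)\le\frac{M}{8B}\,g(p).$$
Since $p$ is not flat, (9) holds with $k=2$. So $p$ is an $(M,B)$-pooling point.

By (10) and $u_{j+1}\le u_j/2$, such points are separated when their indices differ by at least $\log_2M_0$. The upper bound on $p$ excludes only $O(1+\log M)$ indices. Therefore
$$\#\{j:r_j\ge1/M\}=O(M^q). \tag{11}$$

*Case 2: some $p^*\le p_0$ is flat.* We first show that flatness propagates toward zero. Let $p\le p_0$ be flat and let $p'\in[p/M_0^2,\,p/M_0]$. Then $p'\ge p^2$, and
$$g(M_0p')\le g(p)<2B\,g(p^2)\le2B\,g(p').$$
By (10), $p'$ is flat. Applying this successively to $p^*,p^*/M_0,p^*/M_0^2,\ldots$ shows that every $p\le p_1:=p^*/M_0$ is flat.

Now let $r_j=\ell_j/\ell_{j+\Delta}$. Fix $k$ and put $M=\lceil8kB^2\rceil$. Suppose that $r_j\ge1/k$ and that $p=v_j$ is at most $\min\{p_1^2,M^{-2}\}$. Since $\sqrt p$ is flat,
$$g(Mp)\le g(\sqrt p)<2B\,g(p)\le\frac{M}{4kB}\,g(p).$$
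Also $p^k\le v_{j+\Delta}$, so $g(p^k)\le2^{-\Delta}g(p)$. Thus (9) holds, and $v_j$ is an $(M,B)$-pooling point.

The points $v_j$ are separated, and the upper bound on $p$ excludes only $O(1+\log k)$ indices. Since $M=O(k)$, we get $\#\{j:r_j\ge1/k\}=O(k^q)$. This is (11) for the present sequence.

In both cases $0<r_j\le1$. Let $N=\lfloor q\rfloor+1>q$. Grouping the $r_j$ into dyadic ranges and using (11) gives $\sum_jr_j^N<\infty$. By the inequality of arithmetic and geometric means,
$$\sum_j\ \prod_{i=0}^{N-1}r_{j+i\Delta}\le\sum_jr_j^N<\infty .$$
The product equals $u_{j+N\Delta}/u_j$ in Case 1 and $\ell_j/\ell_{j+N\Delta}$ in Case 2. Hence $d(g)\le N\Delta$. □

### Proof of Theorem 1

Part (i) follows from Propositions 2 and 3.

For part (ii), let the bound on the number of nominal problems hold for $n\ge n_0$, and put $B=17A$. Suppose that there are $Mr$ separated $(M,B)$-pooling points. By Proposition 4, either $M^2r<n_0$ or
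$$\tfrac12e^{r/2}-1\le\exp\big((M^2r)^{1-\delta}\big).$$
The latter implies $r\le6(M^2r)^{1-\delta}$. In both cases $r=O(M^{2/\delta-2})$.

Every separated set of $(M,B)$-pooling points therefore has $O(M^{2/\delta-1})$ elements. Proposition 5 with $q=2/\delta-1$ gives
$$d\le\lfloor2/\delta\rfloor\lceil\log_2(136A)\rceil\le\lfloor2/\delta\rfloor(9+\log_2A).\qquad\square$$

### Proof of Proposition 6

Choose $\eta\le1/4$, with $1/\eta$ a positive integer, so small that $a=1/2+2\eta$ satisfies $A(1+a+a^2)<2$. Let $N$ be a multiple of $2/\eta^2$, and let $K=\eta N$. Take two pools of $N$ items. An item of the first pool costs 1 with probability $\sqrt{2\epsilon}/K$, and zero otherwise. An item of the second pool costs $1/K$.

A nonnegative integer variable $\tilde y$ has CVaR equal to $\sum_{l\ge1}\min\{1,\mathbb P(\tilde y\ge l)/\epsilon\}$. Consider a set with $sK$ items of the first pool and $tK$ of the second, where $s>0$. As $N\to\infty$, its random part tends to a Poisson variable with mean $s\sqrt{2\epsilon}$. If we then let $\epsilon\to0$, its CVaR tends to
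$$1+\min\{1,s^2\}+t .$$

Let $\mathcal D$ consist of the sets with $s\ge1$, and of those with $s\ge\eta$ and $t\ge1$. Let $H$ contain a uniformly random $aK$-subset of each pool. The minimal members of $\mathcal D$ have limiting risk at least 2, and $H$ has limiting risk $1+a+a^2$. So for small $\epsilon$ and then large $N$, no member of $\mathcal D$ is within the factor $A$ of the optimum over $\mathcal X_H$.

Given $\boldsymbol w\ge\boldsymbol 0$, let $\theta_1$ and $\theta_2$ be the $K$-th smallest weights in the two pools. Then
$$\min_{I\in\mathcal D}w(I)\le\min\{K\theta_1,\ \eta K\theta_1+K\theta_2\}\le\tfrac{1+\eta}2K(\theta_1+\theta_2).$$
In pool $i$, the expected number of items of $H$ with weight at least $\theta_i$ is at least $(1-\eta)aK\ge(\frac{1+\eta}2+\frac\eta2)K$. By Hoeffding's inequality, Lemma 1 applies with $\pi=e^{-\Omega(N)}$. □

### Proof of Proposition 7

An instance of Label Cover consists of a bipartite graph with edge set $E$ and no isolated vertices, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(a,b)$ if $\pi_e$ maps the label of $a$ to the label of $b$. For every $\eta>0$, there is an alphabet for which it is NP-hard to distinguish fully satisfiable instances from those where at most a fraction $\eta$ of the edges can be satisfied [23, 24].

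Connect one stage per edge in series. The stage of $e=(a,b)$ has one parallel route for each $\sigma\in\Sigma$. This route consists of an arc of type $(a,\sigma)$ followed by an arc of type $(b,\pi_e(\sigma))$.

Number the types $j=1,2,\ldots$, and let $D_j$ be the degree of the vertex in type $j$. Put
$$W=(4|E|)^{\lceil1/\gamma\rceil},\qquad p_j=W^{-j},\qquad s_j=\big\lceil D_j^{1-\gamma}p_j^{-\gamma}\big\rceil .$$
Each arc of type $j$ independently costs $s_j$ with probability $p_j$, and zero otherwise. These data are computable in polynomial time. They satisfy $s_{j+1}\ge2s_j$ and $(|E|p_j)^\gamma\le1/4$.

Consider a path with $m_j\le D_j$ arcs of type $j$, and let $\Psi=\sum_jD_j^{1-\gamma}m_j^\gamma$. Some arc of type $j$ on the path has positive cost with probability at least $m_jp_j/2$. Using the disjoint intervals $[s_j/2,s_j)$ for the lower bound and subadditivity for the upper bound, we get
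$$\frac\Psi4\le\sum_j\frac{s_j}2\Big(\frac{m_jp_j}2\Big)^\gamma\le\rho\le\sum_js_j\sum_{l\ge1}(m_jp_j)^{l\gamma}\le4\Psi .$$

A labeling that satisfies all edges gives a path with $\Psi=2|E|$. In that case, an $A$-approximate path has $\Psi\le32A|E|$.

Conversely, take any path with $\Psi\le32A|E|$. Note that $\Psi$ is the sum of $(D_j/m_j)^{1-\gamma}$ over the arcs of the path. Let $\Lambda=\lceil(64A)^{1/(1-\gamma)}\rceil$, and call type $j$ frequent if $m_j\ge D_j/\Lambda$. By Markov's inequality, both arcs have frequent types in at least half of the stages.

Each vertex has at most $\Lambda$ frequent types. Give each vertex the label of a uniformly random frequent type, or any label if it has none. In expectation, this satisfies at least a fraction $1/(2\Lambda^2)$ of the edges.

For $\eta<1/(2\Lambda^2)$, we can therefore decide Label Cover by computing an $A$-approximate path and checking whether at least half of its stages use two frequent types. □
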